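# Nonconvex Local Costs Can Make High-Dimensional Event-Based Distributed Optimization Exponentially More Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many triggering events are needed to minimize a convex sum of local costs that may themselves be nonconvex. The local costs are smooth and Lipschitz in the $\ell_p$ norm, $2\le p\le\infty$, with no uniform bound on their curvature, and the minimizer lies in the unit $\ell_p$ ball of $\mathbf R^n$. We prove lower bounds for every connected graph and every randomized algorithm. Local computation and triggering rules are unrestricted, provided that the packet length in bits times the number of agents is at most $2^{n^{1/4}}$. For finite $p$ and sufficiently high dimension, accuracy $\varepsilon$ takes $\varepsilon^{-p}$ events per agent, up to logarithmic factors. In the Euclidean case this is the square of the $O(1/\varepsilon)$ events that suffice for convex local costs. For $p=\infty$ and accuracy of order $\log^{-8}n$, convex local costs need $O(\log^{17}n)$ events per agent, whereas nonconvex ones need $\Omega(n^{1/13})$.

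**Index Terms**—Distributed optimization, event-triggered communication, nonconvex local costs, communication complexity.

## I. INTRODUCTION

Learning, estimation and dispatch over networks all lead to the distributed optimization problem (DOP), in which agents minimize a sum of privately known costs [1]. Transmissions are often the scarce resource. Event-based algorithms therefore let each agent compute continuously and broadcast only when a local condition is met [2], [3].

Wu, Li, Ding and Li [4] proposed an adaptive event-based algorithm with two notable features. It uses no constants of the costs or of the graph, and it asks for convexity of the global cost only. The second relaxation also appears in [5]. The analysis in [4] is asymptotic, so it leaves a basic question open: how many additional events does this relaxation cost?

Existing complexity results suggest that it costs little. When the curvature is bounded and the sum is strongly convex, nonconvex local costs can be handled at the usual accelerated communication rate up to logarithms [6]; see also [7]. A recent lower bound for time-varying graphs exhibits an extra logarithmic factor when only the global condition number is controlled [8]. However, the assumptions of [4] place no uniform bound on curvature. In that regime, agents with convex costs can smooth their own functions and reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ exchanges [9], [10]. This is far fewer than the $\varepsilon^{-2}$ steps of the subgradient method.

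The standard lower bounds cannot decide whether such a saving survives without local convexity. Those in [8]–[10] restrict how iterates are formed, whereas an event-based agent may do anything between events. Removing such restrictions was raised as a problem in [9], for convex local costs. Bounds for arbitrary protocols, such as [11], [12], count bits and do not force many events when packets are long.

This paper shows that the saving is lost, whatever the algorithm. For every finite $p\ge2$ and in high dimension, sending one gradient per step of mirror descent is optimal up to logarithms. For $p=\infty$, the gap between convex and nonconvex local costs is polylogarithmic versus polynomial in the dimension. The hard instances are smooth and unconstrained, have a strictly convex sum, and satisfy the assumptions of [4].

The proof starts from the maxima of shifted linear forms used in oracle lower bounds [13]–[15], and it ends with round elimination [16], [17]. Inputs that agree away from a hidden path were used for a different purpose in [18]. The main new step is to split a hard convex function into two parts that conceal its minimizer and remain Lipschitz with only a polylogarithmic loss.

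Section II specifies the model. Section III constructs the hard costs and proves the bounds. Section IV works out the resulting separations, and Section V concludes.

## II. PROBLEM FORMULATION

Fix $p\in[2,\infty]$. Each of $N\ge2$ agents holds a cost $f_i:\mathbf R^n\to\mathbf R$, and together they solve

$$\min_{\mathbf x\in\mathbf R^n} f(\mathbf x),\qquad f=\sum_{i=1}^N f_i. \tag{1}$$

*Assumption 1:* Each $f_i$ has a locally Lipschitz gradient and is $G_i$-Lipschitz in $\|\cdot\|_p$, where $\sum_iG_i\le1$. The sum $f$ is strictly convex and has a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|_p\le1$.

This is the assumption of [4] together with two bounds that fix the scale. General bounds $G$ and $R$ amount to replacing $\varepsilon$ by $\varepsilon/(GR)$.

*Assumption 2:* The communication graph is undirected and connected.

An *event-based algorithm with $B$-bit packets* runs for at most $2^B$ clock ticks. At each tick, an agent either stays silent or triggers an event, in which it broadcasts $B$ bits to its neighbors. Its action may be any measurable function of its entire cost, the graph, the tick, shared randomness, and the packets received at earlier ticks. At the end, each agent outputs a point.

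Timing and silence may therefore carry information, and any digital implementation of a continuous-time flow with a triggering function is covered. Some limit on precision is necessary, since one real number can encode a whole cost function.

Let $E(\varepsilon)$ be the least $E$ for which some algorithm triggers at most $E$ events at each agent and has the following guarantee. On every instance satisfying Assumption 1, with probability at least $2/3$, all outputs satisfy $f(\mathbf x)\le f(\mathbf x^*)+\varepsilon$. Define $E_{\rm cvx}(\varepsilon)$ in the same way for instances in which every $f_i$ is also convex.

We use one fact about mutual information. It follows by applying entropy decay along the Ornstein–Uhlenbeck semigroup to each conditional law.

*Lemma 1 ([19, Ch. 5]):* Let $Y$ and $Y'$ be independent standard Gaussian vectors, and let $\tilde Y=\sqrt{1-\eta}\,Y+\sqrt\eta\,Y'$. If $Z-Y-\tilde Y$ is a Markov chain, then $I(Z;\tilde Y)\le(1-\eta)I(Z;Y)$.

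We call $\tilde Y$ a *noisy copy* of $Y$.

## III. MAIN RESULTS

Throughout the construction, $T=2^h$ satisfies $T_0\le T\le n^{1/13}$, where $T_0$ is a sufficiently large absolute constant. Implicit constants do not depend on $p$, and $o(1)$ denotes a quantity that tends to zero as $T_0$ grows.

### A. The global costs

Put $m=\lceil n^{1/3}\rceil$ and $M=2^m$. Consider the tree of words of length at most $T$ over the alphabet $\{0,1\}^m$. A node $u$ has depth $|u|$, parent $u^-$, and prefix $u_t$ of length $t$. We write $u\succeq v$ if $v$ is a prefix of $u$, and $u\succ v$ if also $u\ne v$. An antichain is a set of pairwise incomparable nodes.

Divide the coordinates into blocks $\mathbf x^{(1)},\dots,\mathbf x^{(T)}$ of size $n_0=\lfloor n/T\rfloor$ and a leftover block $\mathbf x^{(0)}$. Define a block norm and a scaled norm by

$$\|\mathbf x\|_b=n_0^{-1/2}\max_t\|\mathbf x^{(t)}\|_2,\qquad \|\mathbf x\|_s=n_0^{-1/p}\|\mathbf x\|_p .$$

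Then $\|\mathbf x\|_b\le\|\mathbf x\|_s$ and $\|\mathbf x\|_2^2\le2n\|\mathbf x\|_b^2$.

Let $\kappa=T^{-3}$. Choose vectors $\sigma_u\in\{\pm1\}^{n_0}$ such that $|\langle\sigma_u,\sigma_{u'}\rangle|\le\kappa n_0$ for distinct nodes of equal depth. Random signs work by Hoeffding's inequality, because $Tm=o(\kappa^2n_0)$. The *amplitudes* of $\mathbf x$ are

$$y_u=\langle\sigma_u,\mathbf x^{(|u|)}\rangle/n_0,\qquad y_\emptyset=1 .$$

Each is affine and $1$-Lipschitz in $\|\cdot\|_b$. Set

$$A=4h,\quad K=12A,\quad J=3K,\quad r=5h,\quad W=16rK^2,$$

$$\gamma=\frac1{8T},\qquad\theta=\frac{\gamma}{8K^2},\qquad \alpha_i=2A+3+3i\le3A\quad(0\le i\le h).$$

For each node $v$, define

$$S_v=\max_{\mathcal A}\sum_{u\in\mathcal A}|y_u|,\qquad e_v=(S_v-y_v-\theta)_+,$$

$$V_v=\max_{\mathcal B}\Big(\sum_{u\in\mathcal B}e_u^r\Big)^{1/r},\qquad \tau_v=WV_v-\gamma|v|. \tag{2}$$

Here $\mathcal A$ ranges over antichains of at most $J$ nodes $u\succeq v$, and $\mathcal B$ ranges over sets of at most $2^r$ nodes $u\succeq v$. All four functions are convex. Along a downward path, $S_v$ and $V_v$ do not increase, and $\tau_v$ falls by at least $\gamma$ per step. Also $|y_v|\le S_v$.

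An interval $I=[j,k]\subseteq[0,T]$ is *dyadic of order $i$* if $k-j=2^i$ and $2^i$ divides $j$. We use two kinds of convex *pieces*:

$$P_u=\tau_{u^-}+AS_{u^-}-(A+1)y_u\qquad(u\ne\emptyset),$$

$$Q_{I,u}=\tau_u+\alpha_iS_u-y_{u_j}\qquad(|u|=k). \tag{3}$$

A leaf $w$ *uses* $P_{w_1},\dots,P_{w_T}$. It uses $Q_{I,u}$ when $u_j=w_j$ and $u\ne w_k$, that is, when $w$ separates from $u$ inside $I$.

In $\|\cdot\|_b$, the function $S_v$ is $J$-Lipschitz and $V_v$ is $2(J+1)$-Lipschitz. Hence there is $L=O(h^4)$, $L\ge1$, such that every piece is $L$-Lipschitz and at most $L(1+\|\mathbf x\|_b)$. Define

$$F_0=\max\{-\tfrac12,\ 4L(\|\mathbf x\|_b-2),\ n^{-1/p}\|\mathbf x\|_p-2\},$$

$$F_w=\max\{F_0,\ \text{all pieces used by }w\}. \tag{4}$$

Each $F_w$ is convex and $4L$-Lipschitz in $\|\cdot\|_s$. Its approximate minimizers reveal $w$.

*Lemma 2:* For all leaves $w$ and $w'$:

(i) $F_w=F_0$ where $\|\mathbf x\|_b\ge3$, and $|F_w-F_{w'}|\le5L$ everywhere.

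(ii) $\min F_w=-1/2$, attained at a point $\mathbf x^w\in[-1,1]^n$.

(iii) If $F_w(\mathbf x)\le-1/4$, then $\|\mathbf x\|_p\le2n^{1/p}$ and $w$ is the unique leaf of largest amplitude.

*Proof 1:* Part (i) follows from the bound $L(1+\|\mathbf x\|_b)$ on the pieces and from $F_0\ge-1/2$.

For (ii), let $\mathbf x^w$ have blocks $\sigma_{w_1},\dots,\sigma_{w_T}$ and leftover block zero. Amplitudes equal $1$ on the path to $w$ and have modulus at most $\kappa$ elsewhere. Thus $S_u\le1+J\kappa$ on the path and $S_u\le J\kappa$ off it. Since $(J+1)\kappa\le\theta$, every $V_u$ vanishes. Each used piece is therefore at most $3AJ\kappa-1\le-1/2$, while $F_0=-1/2$.

For (iii), the norm bound comes from $F_0$. The inequality $P_w\ge-1/8-y_w$ gives $y_w\ge1/8$. For any other leaf $u$, the inequality $Q_{[0,T],u}\ge\alpha_h|y_u|-9/8$ gives $|y_u|<1/8$. ∎

We next show that, near a given point, $F_w$ depends on $w$ in only a few ways. For $v\neq\emptyset$, let

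$$\mu_v=\max_{1\le t\le|v|}P_{v_t}-\tau_v .$$

Call $v$ *live* at $\mathbf x$ if $\mu_v\le KS_v$, and *dead* otherwise. The root is always live. Since $\mu_v$ increases along downward paths, the live nodes form a rooted subtree.

If $u$ is a live child of $v$, then $P_u-\tau_u\le KS_u$ yields

$$(\tau_v-\tau_u)+AS_v\le2KS_u. \tag{5}$$

In particular $S_u\ge S_v/24$. Also, every live node $u$ has $S_u\ge\gamma/(2K)$; for the root this holds because $S_\emptyset\ge1$.

*Lemma 3:* If $\|\mathbf x\|_b\le4$, the live tree has fewer than $J$ leaves.

*Proof 2:* We first check that the size limit in the definition of $V_v$ is inactive. Put $\theta'=\theta/(J+1)$. Suppose that $k\ge1$ nodes of one positive depth have $|y_u|>\theta'$. Summing their vectors $\sigma_u$ with suitable signs gives

$$k\theta'\le4\sqrt{k+k^2\kappa}.$$

Since $\kappa\le\theta'^2/32$, this implies $k\le32/\theta'^2$. A node with $e_u>0$ is a prefix of a node whose amplitude exceeds $\theta'$ in modulus. Hence only $O(T^4h^6)\le2^r$ nodes have $e_u>0$. Consequently, distinct children $u,u'$ of any node $v$ satisfy

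$$V_v^r\ge V_u^r+V_{u'}^r. \tag{6}$$

Suppose that the live tree has at least two leaves. Let $v$ be the deepest common ancestor of all of them, and write $S=S_v$. The node $v$ has at least two live children. By (5), each such child $u$ has $V_u\ge V_v-2KS/W$. Combining this with (6) and $1-2^{-1/r}\ge1/(2r)$ gives

$$V_v\le4rKS/W=S/(4K).$$

Also $\theta\le S/(4K)$. Therefore

$$y_u\ge S_u-S/(2K)\qquad\text{for all }u\succeq v. \tag{7}$$

Every live child of $v$ thus has amplitude at least $S/48$. Two children form an antichain, so every live child $u$ also has $y_u\le47S/48$. It follows that

$$\mu_u\ge AS-(A+1)y_u\ge(A/48-1)S\ge S .$$

Each leaf $z$ of the live tree consequently has $KS_z\ge\mu_z\ge S$. By (7), $y_z\ge S/(2K)$. If there were $J=3K$ such leaves, they would form an antichain of total amplitude at least $3S/2$, contradicting the definition of $S$. ∎

Consider a live path $v_j,\dots,v_k$, indexed by depth, such that $[j,k]$ is dyadic and each of $v_j,\dots,v_{k-1}$ has exactly one live child. Call this segment *flat* if

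$$(\tau_{v_j}-\tau_{v_k})+K(S_{v_j}-S_{v_k})<S_{v_j}. \tag{8}$$

*Lemma 4:* Classify nodes and segments at a point $\mathbf x$. On some neighborhood of $\mathbf x$, the following hold.

(i) If $v$ is dead, the functions $F_w$ with $w\succeq v$ coincide.

(ii) If $v_j,\dots,v_k$ is flat, the functions $F_w$ with $w_j=v_j$ and $w_k\ne v_k$ coincide.

*Proof 3:* The argument uses only deadness and (8). These are strict inequalities, so they persist near $\mathbf x$. We say that the pieces $P_u$ and $Q_{I,u}$ are *indexed by* $u$. If $u\not\succ v$, then either all leaves $w\succeq v$ use a given piece indexed by $u$, or none does.

(i) Let $v$ be dead, so that $\mu_v>12AS_v\ge0$. For $u\succ v$,

$$P_u\le\tau_v+(2A+1)S_v<\tau_v+\mu_v .$$

For $u\succeq v$ and $I'=[j',k']$,

$$Q_{I',u}\le\tau_v+\mu_v/4-y_{u_{j'}} .$$

We claim that $-y_{u_{j'}}\le\mu_v/2$. This is clear if $j'=0$. If $j'>|v|$, it follows from $|y_{u_{j'}}|\le S_v$. In the remaining case it follows from $\mu_v\ge P_{v_{j'}}-\tau_v\ge-(A+1)y_{v_{j'}}$. Thus

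$$P_u\ (u\succ v)\ \text{ and }\ Q_{I',u}\ (u\succeq v)\ \text{ are less than }\max_{t\le|v|}P_{v_t}. \tag{9}$$

These pieces never attain the maximum in (4) when $w\succeq v$. The other used pieces are common to all such $w$.

(ii) Let $I=[j,k]$ have order $i$. Every leaf under consideration uses $Q^*=Q_{I,v_k}$. By (8),

$$Q^*\ge\tau_{v_j}+(\alpha_i-2)S_{v_j}. \tag{10}$$

It suffices to show that each used piece indexed by $u\succ v_j$ is either common to these leaves or dominated by a common piece.

Since $\alpha_i-2\ge2A+1$, every $P_u$ with $u\succ v_j$ is at most $Q^*$.

Now let $w$ use $Q_{I',u}$ with $u\succ v_j$. Suppose first that $u$ is incomparable with $v_k$. Then $u\succeq z$ for a dead child $z$ of one of $v_j,\dots,v_{k-1}$. By (9), the piece is less than some $P_{z_t}$. That piece is common if $t\le j$, and is at most $Q^*$ if $t>j$.

Suppose instead that $u$ is comparable with $v_k$. Then both $I'$ and $I$ contain the unit interval in which $w$ leaves the segment, so they are nested. If $I'\supseteq I$, then $u\succeq v_k$ and the piece is common. If $I'\subsetneq I$, the piece is at most $\tau_{v_j}+(\alpha_{i-1}+1)S_{v_j}$. This is at most $Q^*$ by (10), since $\alpha_{i-1}+1=\alpha_i-2$. ∎

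### B. Splitting the global cost

For every node $v$, put

$$U_v=\min\{F_w: w\succeq v\text{ a leaf}\}.$$

These functions are $4L$-Lipschitz in $\|\cdot\|_s$, but generally nonconvex.

We define two types of real arrays recursively. At height $0$ both are empty. At height $d\ge1$:

- A *follower input* is a list $b=(b_\lambda)_\lambda$ of leader inputs of height $d-1$, one for each letter $\lambda$.
- A *leader input* is a triple $a=(g,a',(\tilde b_\lambda)_\lambda)$. Here $g\in\mathbf R^m$, the array $a'$ is a follower input of height $d-1$, and each $\tilde b_\lambda$ is a leader input of height $d-1$.

Suppose that every vector $g$ in an input has been assigned a letter $\pi$, called its *pointer*. At a node $v$ of depth $T-d$, define the *shares*

$$\begin{aligned}
\operatorname{lead}_v[a]&=U_{v\pi}-U_v+\operatorname{foll}_{v\pi}[a']-\sum_{\lambda\ne\pi}\operatorname{lead}_{v\lambda}[\tilde b_\lambda],\\
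\operatorname{foll}_v[b]&=\sum_\lambda\operatorname{lead}_{v\lambda}[b_\lambda].
\end{aligned}\tag{11}$$

Both shares are zero at leaves. The follower acts as if every child were correct, and the leader tries to cancel the incorrect ones. A share can have order $T$ nonzero terms at one point. The next lemma shows that almost all of them cancel.

*Lemma 5:* For every assignment of pointers, both shares at the root are $O(h^8)$-Lipschitz in $\|\cdot\|_s$ and vanish where $\|\mathbf x\|_b\ge3$.

*Proof 4:* Expanding (11) visits each node once, as a leader or as a follower, with a sign. A share therefore has the form

$$\sum_{|u|<T}s_u\,(U_{u\pi_u}-U_u), \tag{12}$$

where $s_u$ is the sign at a leader visit and is zero at a follower visit. The sign changes exactly when a path leaves a leader visit through a letter other than its pointer. Call this a *wrong turn*. Along any path, the coefficients at successive wrong turns alternate.

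Vanishing follows from Lemma 2(i). Now fix $\mathbf x$ with $\|\mathbf x\|_b\le4$. We show that, near $\mathbf x$, the sum (12) reduces to $O(h^4)$ terms. Each term is $8L$-Lipschitz, so this proves the lemma.

Dead nodes contribute zero by Lemma 4(i). By Lemma 3, the live tree has fewer than $2J$ leaves and branching nodes, and each contributes at most one term. The remaining live nodes lie on fewer than $2J$ chains $v_{t_0},\dots,v_{t_1}$ in which every node before the last has exactly one live child.

Consider a flat segment $[j,k]$ of such a chain, and let $H$ be the common function from Lemma 4(ii). Near $\mathbf x$, every child $z$ that leaves the segment has $U_z=H$. Hence

$$U_{v_t}=H':=\min\{H,U_{v_k}\}\qquad(j\le t<k).$$

For $t<k-1$, the term at $v_t$ vanishes unless the path takes a wrong turn there. In that case it equals $s_{v_t}(H-H')$. By alternation, these terms sum to $0$ or $\pm(H-H')$. Including the term at $v_{k-1}$, a flat segment contributes at most two terms.

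It remains to cover a chain by few segments. Let

$$Z_t=\tau_{v_t}-\tau_{v_{t_1}}+KS_{v_t},$$

which is nonincreasing in $t$. For $t<t_1$, liveness of $v_{t_1}$ gives $P_{v_{t+1}}-\tau_{v_{t_1}}\le KS_{v_{t_1}}$. Thus $\tau_{v_t}-\tau_{v_{t_1}}\le(K+1)S_{v_t}$, and throughout the chain

$$\gamma/2\le Z_t\le3KS_{v_t}\le12KJ .$$

On a dyadic interval $[j,k]$ that is not flat,

$$Z_j-Z_k\ge S_{v_j}\ge Z_j/(3K).$$

There are therefore $O(K\log(KJ/\gamma))=O(h^2)$ such intervals of each order, and $O(h^3)$ in total.

Partition $[t_0,t_1]$ into $O(h)$ dyadic intervals, and bisect until every interval is flat or has length one. This produces $O(h^3)$ intervals, each contributing at most two terms. There are $O(h)$ chains, which gives the required count. ∎

### C. Concealing the minimizer

If the leader held exact copies of the incorrect inputs $b_\lambda$, it could subtract them from a sum sent by the follower and isolate the correct one. We prevent this by using noisy copies, with

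$$\eta=2^{-n^{1/4}}.$$

Define a law $\mathcal D_d$ on pairs $(a,b)$ of height $d$ recursively:

1. Draw a standard Gaussian $g$, and let $\pi$ be its sign pattern.
2. Draw $(b_\pi,a')$ from $\mathcal D_{d-1}$.
3. For each $\lambda\ne\pi$, independently draw a standard Gaussian $b_\lambda$ and a noisy copy $\tilde b_\lambda$.
4. Draw $\tilde b_\pi$ as an independent standard Gaussian.

The *hidden word* is $\pi$ followed by the hidden word of $(b_\pi,a')$. By induction, each of $a$ and $b$ is a standard Gaussian array. Moreover, $b$ is independent of $\pi$.

To make the shares depend continuously on the inputs, put $\beta=100mT$. Assign pointers by drawing all their bits independently, the $j$th bit being $1$ with probability

$$\min\{1,(1/2+\beta g_j)_+\}.$$

A bar over a share denotes its expectation over this rounding.

Let $\phi_1$ be a fixed smooth probability density supported in $[-1,1]$, and let $\phi(\mathbf z)=\prod_jn\phi_1(nz_j)$. For inputs of height $T$, define

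$$\begin{aligned}
f^a&=(U_\emptyset+\overline{\operatorname{lead}}_\emptyset[a])*\phi+n^{-2}\sqrt{1+\|\mathbf x\|_2^2},\\
f^b&=\overline{\operatorname{foll}}_\emptyset[b]*\phi .
\end{aligned}\tag{13}$$

*Lemma 6:* Both functions are $C^\infty$ and $O(h^8)$-Lipschitz in $\|\cdot\|_s$. With probability at least $0.98$ under $\mathcal D_T$, the following hold.

(i) The sum $f^a+f^b$ is strictly convex and has a minimizer of $\ell_p$ norm at most $2n^{1/p}$.

(ii) At every $1/8$-optimal point of this sum, the hidden word $w$ is the unique leaf of largest amplitude.

*Proof 5:* Averaging and convolution preserve the bound in Lemma 5. The other terms in (13) are $O(L)$-Lipschitz, so the first assertion holds.

With probability at least $0.99$, all $mT$ coordinates that determine $w$ have modulus at least $1/(2\beta)$. Their rounding is then deterministic and gives $w$. Each input has at most $m(M+2)^T\le e^n$ coordinates, and a coordinate differs from its noisy copy by a centered Gaussian of variance at most $2\eta$. Thus, with probability at least $0.99$, all these differences are at most $n\sqrt\eta$. Assume that both events occur.

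At a node $v$ on the hidden path, (11) gives

$$\begin{aligned}
\overline{\operatorname{lead}}_v[a]+\overline{\operatorname{foll}}_v[b]
={}&U_{v\pi}-U_v+\overline{\operatorname{lead}}_{v\pi}[b_\pi]+\overline{\operatorname{foll}}_{v\pi}[a']\\
&+\sum_{\lambda\ne\pi}\big(\overline{\operatorname{lead}}_{v\lambda}[b_\lambda]-\overline{\operatorname{lead}}_{v\lambda}[\tilde b_\lambda]\big).
\end{aligned}\tag{14}$$

To bound the last sum, round corresponding coordinates of $b_\lambda$ and $\tilde b_\lambda$ with the same uniform random variables. Corresponding pointers then differ with probability at most $\delta=m\beta n\sqrt\eta$, independently across pointers.

The coefficient and pointer at a node in (12) are determined by at most $T$ successive pointer lookups. They therefore differ with probability at most $T\delta$. At any point, Lemmas 2–4 show that at most $J(T+1)$ nodes can contribute, and that each term has modulus at most $5L$. Hence the last sum in (14) has modulus at most $10LJ(T+1)T\delta\le T^3\delta$.

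Telescoping along the hidden path gives

$$U_\emptyset+\overline{\operatorname{lead}}_\emptyset[a]+\overline{\operatorname{foll}}_\emptyset[b]=F_w+\xi,\qquad \sup|\xi|\le T^4\delta\le n^3\sqrt\eta,$$

where $\xi$ vanishes for $\|\mathbf x\|_b\ge3$.

Every second partial derivative of $\phi$ has $L^1$ norm $O(n^2)$. Thus the Hessian of $\xi*\phi$ has operator norm $O(n^6\sqrt\eta)$, and it vanishes for $\|\mathbf x\|_2^2>32n$. The square-root term in (13) has Hessian at least

$$n^{-2}(1+\|\mathbf x\|_2^2)^{-3/2}I_n .$$

Since $\eta$ decays faster than every power of $n$, the sum of these two Hessians is positive definite. The function $F_w*\phi$ is convex, so $f^a+f^b$ is strictly convex.

On the support of $\phi$ we have $\|\mathbf z\|_s\le\sqrt{2T}/n$. Therefore $f^a+f^b\ge F_w-o(1)$ everywhere, and $(f^a+f^b)(\mathbf x^w)\le-1/2+o(1)$. The sum is coercive, and all its $1/8$-optimal points satisfy $F_w\le-1/4$. Lemma 2(iii) completes the proof. ∎

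*Lemma 7:* Let $(a,b)\sim\mathcal D_T$. Suppose that the follower and the leader alternately send at most $T-1$ messages of $\Lambda$ bits each, with the follower speaking first. Any guess computed from the messages and public randomness equals the hidden word with probability at most

$$\frac1M+T\sqrt{\frac{\Lambda}{\eta M}}. \tag{15}$$

*Proof 6:* Consider a protocol for $\mathcal D_d$, $d\ge2$. We remove its first message and reduce the height by one. By fixing the randomness, we may assume that the protocol is deterministic. Let $Z=Z(b)$ be its first message.

Let $Y_\lambda$ be independently generated noisy copies of all the $b_\lambda$. Write $Y_{-\lambda}$ for all copies except $Y_\lambda$, and put $I_\lambda=I(Z;b_\lambda\mid Y_{-\lambda})$. The chain rule and Lemma 1 give

$$\begin{aligned}
I_\lambda&=I(Z;Y_\lambda\mid Y_{-\lambda})+I(Z;b_\lambda\mid Y)\\
&\le(1-\eta)I_\lambda+I(Z;b_\lambda\mid Y).
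\end{aligned}$$

The $b_\lambda$ are independent given $Y$. Therefore

$$\eta\sum_\lambda I_\lambda\le I(Z;b\mid Y)\le\Lambda. \tag{16}$$

Now suppose that the former follower and the former leader receive $b'$ and $a'$ respectively, where $(b',a')\sim\mathcal D_{d-1}$. They publicly sample a uniform letter $\pi$, and then sample $(Z,Y_{-\pi})$ from its marginal law.

The former follower sets $b_\pi=b'$ and samples the other $b_\lambda$ from their conditional law given $(Z,Y_{-\pi},b_\pi)$. If this law is undefined, it chooses them arbitrarily. The former leader samples $g$ given its sign pattern $\pi$, draws a fresh $\tilde b_\pi$, and sets $\tilde b_\lambda=Y_\lambda$ for $\lambda\ne\pi$.

Under $\mathcal D_d$, the array $a'$ is independent of the remaining variables given $(\pi,b_\pi)$. So, given $\pi$, the simulation differs from the original experiment only in making $(Z,Y_{-\pi})$ independent of $b_\pi$. Their mutual information in the original experiment is $I_\pi$. By Pinsker's inequality, Jensen's inequality and (16), the total variation distance is at most $\sqrt{\Lambda/(\eta M)}$.

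The parties continue the protocol after $Z$ and delete the first letter of the guess. The former leader speaks next, and it now holds the follower input, as required.

Repeating this step $T-1$ times leaves height one and no messages. The hidden letter is then uniform and independent of the guess, so the success probability is at most $1/M$. ∎

### D. Bounds on the number of events

*Theorem 1:* There are absolute constants $c>0$ and $T_0$ with the following property. Let $2\le p\le\infty$, let Assumption 2 hold, and let $NB\le2^{n^{1/4}}$. If $T$ is a power of two with $T_0\le T\le n^{1/13}$, and

$$\varepsilon\le c\,T^{-1/p}(\log_2T)^{-8}, \tag{17}$$

then $E(\varepsilon)>T/4$. This remains true when all local costs are $C^\infty$ and only two are nonzero.

*Proof 7:* Draw $(a,b)\sim\mathcal D_T$. Let $R=2n^{1/p}$, and let $G=O(h^8n_0^{-1/p})$ be a fixed upper bound on the sum of the $\ell_p$ Lipschitz constants of $f^a$ and $f^b$. Assign

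$$f_1(\mathbf x)=\frac{f^a(R\mathbf x)}{GR},\qquad f_2(\mathbf x)=\frac{f^b(R\mathbf x)}{GR},\qquad f_i=0\quad(i>2).$$

Since $GR=O(h^8T^{1/p})$, condition (17) gives $\varepsilon GR\le1/8$ for small $c$. By Lemma 6, with probability at least $0.98$, Assumption 1 holds and every $\varepsilon$-optimal point determines $w$.

Suppose that an algorithm uses at most $T/4$ events per agent. We enforce this limit on all inputs and histories by silencing any agent that reaches it. Let the leader simulate agent 1, and let the follower simulate all other agents.

Assume that both parties know the events of agent 1 found so far. The follower runs its agents to the last tick as if agent 1 never broadcast again. It sends all their packets, with senders and ticks. This run agrees with the true run through the tick of the next event of agent 1. The leader can therefore determine that event, and it sends the packet and its tick. If there is no next event, it computes the output of agent 1 and sends the decoded leaf.

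This protocol uses at most $T/2+2\le T-1$ messages, and the follower speaks first. The message length is

$$\Lambda=O\big(NT(B+\log N)+Tm\big)\le2^{3n^{1/4}}.$$

It finds $w$ with probability at least $0.98\cdot2/3$. Since $M\ge2^{n^{1/3}}$, the bound (15) is $o(1)$. This is a contradiction. ∎

*Remark 1:* Theorem 1 makes no assumption on how states, gains, packets or triggering instants are computed. In particular, it covers digital implementations of the adaptive mechanism in [4]. It also covers agents that know the graph and can solve any local optimization problem exactly.

*Remark 2:* The hard costs are smooth, but their curvature is not bounded independently of $n$ and $\varepsilon$. The theorem concerns guarantees that are uniform in the gradient Lipschitz constants, which Assumption 1 leaves free. It does not conflict with the rates in [6], [7], which depend on those constants.

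For comparison we need upper bounds in the same model. They follow from known methods; the local smoothing argument for $p=2$ appears in [9].

*Theorem 2:* Let Assumption 2 hold, let $0<\varepsilon\le1/2$, and let $B\ge C_pn\log(nN/\varepsilon)$, where $C_p$ depends only on $p$. Then:

(i) $E(\varepsilon)=O_p(\varepsilon^{-p})$ for $2\le p<\infty$.

(ii) $E_{\rm cvx}(\varepsilon)=O(q\varepsilon^{-2})$ for $2\le p\le\infty$, where $q=\min\{p,2+\ln n\}$.

(iii) $E_{\rm cvx}(\varepsilon)=O(\varepsilon^{-1})$ for $p=2$.

*Proof 8:* Fix a rooted spanning tree. An agent triggers once to forward a query point received from its parent. It triggers again when all its children have replied, sending the sum of their replies and its own gradient. A global gradient thus costs at most two events per agent, and announcing the answer costs one more.

The stated packet length allows rounding errors to be any fixed power of $\varepsilon/(nN)$. All agents evaluate their gradients at the same rounded point.

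For (i), the root runs mirror descent on the unit $\ell_p$ ball. Convexity of $f$ and its Lipschitz bound show that the vector $\mathbf g_t$ received for the iterate $\mathbf x_t$ has dual norm at most $2$ and satisfies

$$f(\mathbf x_t)-f(\mathbf x^*)\le\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle+\varepsilon/4 .$$

Over $k$ steps, mirror descent bounds the sum of these inner products by $O_p(k^{1-1/p})$ [13], [20]. Averaging the iterates proves (i).

For (ii) and (iii), note that $\|\cdot\|_p\le\|\cdot\|_q\le e\|\cdot\|_p$. Each agent takes $G_i$ to be its own least Lipschitz constant and replaces its convex cost by

$$\hat f_i(\mathbf x)=\min_{\mathbf z}\{f_i(\mathbf z)+(G_i/\varepsilon)\|\mathbf x-\mathbf z\|_q^2\}.$$

This function is convex and lies within $G_i\varepsilon/4$ of $f_i$. Its gradient is $2(q-1)G_i/\varepsilon$-Lipschitz with respect to $\|\cdot\|_q$. The smoothed sum therefore has smoothness constant $O(q/\varepsilon)$.

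After $k$ steps on the unit ball, the Frank–Wolfe method has error $O(q/(\varepsilon k))$ [21]. For $p=2$, the accelerated gradient method has error $O(1/(\varepsilon k^2))$ [22]. Gradient errors of size $\delta$ add at most $O(k\delta)$ to either bound, which is negligible at the available precision. ∎

*Remark 3:* The smoothing step is where local convexity matters. It is nonlinear in $f_i$, so applying it separately to nonconvex costs need not preserve convexity of their sum. Theorem 1 shows that no other local computation can replace it.

## IV. EXAMPLES

Worst-case bounds over all algorithms cannot be tested by simulation, so this section evaluates the theorems in two settings. In both, assume

$$C_pn\log(nN/\varepsilon)\le B\le2^{n^{1/4}}/N.$$

This range extends from packets carrying one vector to packets of superpolynomial length.

*Example 1 (finite $p$):* Fix $2\le p<\infty$, let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-13p}$. Choose a power of two $T$ of order $\varepsilon^{-p}/\log^{8p}(1/\varepsilon)$, with a small enough constant for (17) to hold. Theorems 1 and 2 give

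$$E(\varepsilon)=\Omega_p\!\left(\frac{\varepsilon^{-p}}{\log^{8p}(1/\varepsilon)}\right),\qquad E(\varepsilon)=O_p(\varepsilon^{-p}).$$

The optimal exponent is therefore exactly $p$. For convex local costs it never exceeds $2$, and it is at most $1$ in the Euclidean case.

*Example 2 (bounded coordinates):* Let $p=\infty$, so that each coordinate of the minimizer lies in $[-1,1]$ and the gradients are bounded in $\ell_1$. Let $n$ be large, and take $\varepsilon=c(\log_2n)^{-8}$. Let $T$ be the largest power of two not exceeding $n^{1/13}$. Then

$$E_{\rm cvx}(\varepsilon)=O(\log^{17}n),\qquad E(\varepsilon)\ge n^{1/13}/8 .$$

The table collects these event counts. The notation $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ and constants depending on $p$.

| Setting | Convex local costs | Only the sum convex |
|---|---|---|
| $p=2$, $n\ge\varepsilon^{-26}$ | $O(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-2})$ |
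| $2<p<\infty$, $n\ge\varepsilon^{-13p}$ | $O(p\,\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-p})$ |
| $p=\infty$, $\varepsilon=c(\log_2n)^{-8}$ | $O(\log^{17}n)$ | $\Omega(n^{1/13})$ |

## V. CONCLUSIONS

For high-dimensional Lipschitz costs without a uniform curvature bound, convexity of the sum does not replace convexity of the local costs. On every connected graph, and within the stated packet range, the optimal number of events per agent is $\varepsilon^{-p}$ up to logarithms for each finite $p\ge2$. For $p=\infty$, giving up local convexity raises the event count from polylogarithmic to polynomial in the dimension. The logarithmic powers and the exponent $1/13$ have not been optimized. The exact dependence on the dimension remains open, as does the size of the gap for $p=\infty$ at constant accuracy.
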